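# RNNs are memory-optimal, up to constant factors, for every deterministic context-free language at bounded depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-precision RNNs generate bounded-depth bracket languages with optimal memory. We ask whether this holds for hierarchical structure in general. Fix any deterministic pushdown automaton, and require a generator to be correct on all strings, of any length, whose stack depth is at most $m$. We prove that a Simple RNN comes within a constant factor of the memory of the best such generator, even one with unlimited computation. The factor depends on the automaton but not on $m$. The optimum is always $O(1)$, $\Theta(\log m)$ or $\Theta(m)$. In the middle case, the network replaces the stack by a fixed number of counters. Determinism matters: if $\mathsf{EXP}\ne\mathsf{PSPACE}$, there is a nondeterministic automaton for which $O(m)$ bits suffice, but no finite-precision RNN or LSTM of size polynomial in $m$ does.

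## 1 Introduction

A recurrent neural network (RNN) must compress everything it has read into one vector. Hewitt et al. (2020) showed that for nested brackets, its simple update rule wastes almost nothing. With $k\ge2$ bracket types and depth at most $m$, a Simple RNN needs $O(m\log k)$ units, and every algorithm needs $\Omega(m\log k)$ bits. They asked which other bounded hierarchical languages RNNs generate efficiently.

Brackets are a special case in two ways. Each token dictates a single stack operation, and every detail of the stack affects the future. A general parser may pop arbitrarily many symbols between tokens, and much of what it stores may be irrelevant. Simulating its stack can then be exponentially wasteful.

Our main result is that RNNs are nevertheless optimal **for each deterministic context-free language individually**. Fix a deterministic pushdown automaton, and require correctness on strings of depth at most $m$. Whatever memory any algorithm achieves, a Simple RNN achieves it up to a factor depending only on the automaton. The network has binary units and applies one layer per token. The result covers the language of every LR($k$) grammar.

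The proof rests on a structural alternative. Either short continuations distinguish exponentially many stacks, or the effect of a stack is determined by finitely many counts that a finite automaton can collect. In the second case, we maintain those counts in real time with $O(\log m)$ units.

We then show that, unless $\mathsf{EXP}=\mathsf{PSPACE}$, optimality fails by a superpolynomial margin for some nondeterministic automaton. Proving such a gap unconditionally would give a lower bound against threshold circuits that is, to our knowledge, open.

### 1.1 Motivating optimality for each language

Consider the language
$$\{u\,\#\,c^{|u|_a}\}\ \cup\ \{u\,\&\,c^{|u|_b}\},\qquad u\in\{a,b\}^*,$$
where $|u|_a$ counts the $a$'s in $u$. A pushdown automaton stores $u$, since it does not yet know which letter will matter. This gives $2^m$ stacks of height $m$, although two counters would do. An $O(m)$ stack simulation is therefore not optimal here. To prove optimality in general, we must account for every shortcut a language might admit.

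## 2 Related Work

The closest work is that of Hewitt et al. (2020) and Svete et al. (2024). The latter extend the bracket construction to bounded stacks with a restricted affine update, measuring efficiency against the size of the stack. We allow arbitrary deterministic automata, and measure against the best generator for the language. Unlike these papers, we hold the vocabulary fixed. General simulations of finite automata (Alon et al., 1991; Indyk, 1995) give size bounds polynomial in the number of states, where we need logarithmic ones. Weiss et al. (2018) identify counting as a mechanism available to LSTMs.

Ganardi (2019) proves a constant, logarithmic or linear trichotomy for visibly pushdown languages over sliding windows. That is a different model, in which the trichotomy fails for deterministic context-free languages (Ganardi et al., 2018). We use two theorems on pushdown automata, due to Jančar (2021) and Jančar and Šíma (2021), stated in Appendix E.

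Several of our tools have precedents:

- Treating stacks as substitutions and eliminating variables comes from work on the equivalence problem (Sénizergues, 2001; Jančar, 2021).
- Appendix D adapts arguments about minimal images from the theory of matrix semigroups (Okniński, 1998).
- Valiant (1975) removes ineffective stack segments, and Cole (1971) replaces runs of pops by jumps. Our reuse of colors resembles Bojańczyk and Parys (2011).
- We use the block speed-up of Hartmanis and Stearns (1965) and the signed digits of Avizienis (1961).
- The negative result combines invalid computations (Hartmanis, 1967) with an argument in the style of Karp and Lipton (1980).

## 3 Preliminaries and definitions

### 3.1 Formal languages

Let $P$ be a pushdown automaton with vocabulary $\Sigma$, states $Q$, stack symbols $\Gamma$ and language $L$. A configuration is a word $q\gamma\bot$, with the top of the stack on the left. Its height is $|\gamma|$, and $\bot$ is never removed.

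The *depth* of a string is the greatest height reached by any run on it. We write $L_m$ for the strings that have an accepting run of height at most $m$.

Deterministic automata (DPDAs) are taken in the standard normal form, which every deterministic context-free language admits. Each pair of a state and a top symbol is of one of two kinds. An *erasing* pair pops without reading. A *reading* pair has a move for every token. After each token, the automaton erases until it reaches a reading pair, which determines acceptance.

Let $\omega$ be the end symbol, and let $\mathrm{Next}(u)$ be the set of $a\in\Sigma\cup\{\omega\}$ such that $ua$ is a prefix of a string in $L\omega$. We may assume that the top pair determines $\mathrm{Next}(u)$. To arrange this, annotate each symbol with the states from which the stack below it can lead to acceptance. Heights do not change.

### 3.2 Recurrent neural networks

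**Definition 1 (Simple RNN).** With $x_t$ the indicator vector of token $w_t$, a Simple RNN computes
$$h_0=\mathbf 0,\qquad h_t=\sigma(Wh_{t-1}+Ux_t+b),\qquad w_{t+1}\sim\mathrm{softmax}(Vh_t+b_v).$$

We work in finite precision: parameters and unit values lie in a finite set of rationals independent of $m$. As in Hewitt et al. (2020), the sigmoid saturates, equaling $1$ above some threshold $\beta$ and $0$ below $-\beta$. LSTMs are defined as in that paper, with the same conventions.

### 3.3 Generation to bounded depth

**Definition 2 (generator).** An $s$-bit generator has at most $2^s$ states, an arbitrary deterministic update on each token, an arbitrary next-token distribution in each state, and a threshold $\epsilon>0$. It *allows* the tokens of probability at least $\epsilon$. It *generates* $w$ if it allows each token of $w\omega$ in turn.

This is the truncated-support notion of Hewitt et al. (2020). The generated language has a deterministic finite automaton (DFA) with $2^s+1$ states.

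**Definition 3 (correct to depth $m$).** A generator is correct to depth $m$ if, among strings of depth at most $m$, it generates exactly those in $L$.

Generating $L_m$ is one way to be correct to depth $m$. In general, the definition leaves behavior on deeper strings free, both for the RNN and for its competitors.

## 4 Formal results

All constants may depend on $P$.

**Theorem 1 (optimality).** *For every DPDA there is a constant $C$ such that, for all $m\ge1$, if some $s$-bit generator is correct to depth $m$, then so is a Simple RNN with at most $C(s+1)$ binary units.*

This follows by determining the optimum.

**Theorem 2 (three regimes).** *For every DPDA, one of the following describes both the fewest bits of any generator and the fewest binary units of any Simple RNN that is correct to depth $m$:*

1. *$O(1)$, which holds exactly when $L$ is regular;*
2. *$\Theta(\log m)$;*
3. *$\Theta(m)$.*

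*The regime depends only on $L$. After every prefix $u$ of depth at most $m$ with $\mathrm{Next}(u)\neq\emptyset$, our networks allow exactly $\mathrm{Next}(u)$. In the third regime they generate exactly $L_m$.*

Without determinism, a small amount of information need not give a small network. Let $\mathsf E=\mathsf{TIME}(2^{O(n)})$.

**Theorem 3 (nondeterminism).** *For every $A\in\mathsf E$ there are a nondeterministic pushdown automaton and a constant $c$ such that:*

1. *an $O(m)$-bit generator generates $L_m$;*
2. *if Simple RNNs or LSTMs with $d(m)$ units are correct to depth $m$ for all $m$, then $A$ is decidable in space $(d(cn)+n)^{O(1)}$.*

Taking $A$ to be $\mathsf{EXP}$-complete, $d$ cannot be polynomially bounded unless $\mathsf{EXP}=\mathsf{PSPACE}$. If $\mathsf E\not\subseteq\mathsf{SPACE}(2^{\delta n})$ for some $\delta>0$, a suitable $A$ forces $d(m)\ge2^{\Omega(m)}$ for infinitely many $m$.

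The last result explains why Theorem 3 gives only a conditional gap.

**Theorem 4.** *Suppose every language in $\mathsf E^{\mathsf{NP}}$ has polynomial-size, constant-depth majority circuits. Then for every pushdown automaton, whenever an $s$-bit generator generates $L_m$, so does a Simple RNN with $(s+2)^{O(1)}$ units.*

The next two sections give the ideas behind Theorem 2. Full proofs are in the Appendix.

## 5 From stacks to counters

The future of a configuration is an infinite tree, whose node $v$ records whether the continuation $v$ is accepted. Pushing a symbol substitutes the trees of the old stack into a fixed context. A stack is thus a product of substitutions.

After removing unobservable and redundant coordinates, we call these substitutions *wild* if exponentially many products of length $k$ already differ within depth $O(k)$. Wildness forces $\Omega(m)$ bits. Otherwise they are *tame*. We show that tame substitutions commute up to information that a finite automaton can track. The tree of a stack then depends only on how often that automaton uses each transition.

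These counts need one more step. Over a long string, symbols that no longer matter can accumulate in the stored counts, even while the true stack stays shallow. We prove that any count above a suitable polynomial in $m$ can be reduced without changing the future. Each count therefore fits in $O(\log m)$ bits.

## 6 Real-time constructions in Simple RNNs

A counter update takes several layers, while the RNN gets one per token. We process tokens in blocks of length $B$, using a circuit whose depth does not grow with $B$. For large enough constant $B$, the circuit keeps pace with the input. It also tabulates its answers for all short continuations, so predictions are never late.

For counters, we use signed digits in a base chosen after $B$, so that carries travel only one position. For stacks, we color the cells so that all the pops in a block become a single jump.

## 7 Discussion and conclusion

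For a fixed deterministic grammar, the form of the Simple RNN update costs only a constant factor in memory. The languages with one and with two bracket types exhibit the only two unbounded rates. In particular, if any recurrent architecture handles such a language to depth $m$ in $o(m)$ bits, then $O(\log m)$ binary units suffice. Under a standard assumption, this optimality does not extend to all context-free grammars.

Our constants come partly from compactness and may be very large. We leave open their dependence on the grammar, whether the regime is decidable, and whether training finds these representations.

## A Appendix outline

Appendix B introduces substitutions of trees. Appendices C and D prove that tame products are determined by counts. Appendix E applies this to DPDAs, giving the lower bounds and a counter machine. Appendix F builds the networks and proves Theorems 1 and 2. Appendix G proves Theorems 3 and 4.

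## B Forests and flats

A *tree over $r$ variables* has nodes addressed by a nonempty prefix-closed subset of $\Sigma^*$. Each node either has a label in $\{0,1\}$ and all $|\Sigma|$ children, or is a leaf labeled by one of $x_1,\dots,x_r$. Let $\mathbb T$ be the set of trees without variables.

A *forest* $f=(f_1,\dots,f_k)$ over $r$ variables defines a map $\mathbb T^r\to\mathbb T^k$ by substitution. We write composition as $fg$. Distinct forests define distinct maps, as one sees at a shallowest difference. A forest is injective exactly when every variable occurs in it.

Write $f\approx_d g$ if the forests agree at all addresses shorter than $d$. Composition on either side preserves $\approx_d$. These relations make the trees over $r$ variables a compact space.

For each $p,q$ such that $x_q$ occurs in $f_p$, take the least depth of an occurrence. The *norm* $\|f\|$ is the largest of these depths, or $0$ if there are none. Then $\|fg\|\le\|f\|+\|g\|$, and for injective $f$,
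$$fg\approx_{d+\|f\|}fg'\ \Longrightarrow\ g\approx_d g'.\tag{B.1}$$

A *flat* is a subset of $\mathbb T^r$ defined by any set of equations $\varphi z=\psi z$, where $\varphi,\psi$ are trees over $r$ variables. Intersections of flats are flats, as are their preimages under forests. Let $\langle Z\rangle$ be the smallest flat containing $Z$. Taking preimages shows that $\langle f\langle Z\rangle\rangle=\langle fZ\rangle$.

**Lemma 1.** *Every nonempty flat is $\iota(\mathbb T^k)$ for a forest $\iota$ with $\pi\iota=\mathrm{id}$, where $\pi$ is a coordinate projection. Strict chains of flats in $\mathbb T^r$ have at most $r+2$ members.*

*Proof.* We induct on $r$, the case $r=0$ being trivial. A nonempty proper flat $Y$ satisfies an equation with $\varphi\ne\psi$. A shallowest difference cannot be between the labels $0$ and $1$. So it yields an equation $z_p=\chi z$ with $\chi\ne x_p$.

This equation determines $z_p$ as a tree in the other coordinates. That is immediate if $\chi$ is another variable. Otherwise, repeatedly substituting $\chi$ for $x_p$ converges to the unique solution.

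Thus $Y$ lies in a copy of $\mathbb T^{r-1}$, parametrized by the other coordinates. Pull back $Y$, or any chain below $Y$, and apply the induction hypothesis. ∎

If $f$ maps a nonempty flat $Y$ into itself, we identify its restriction to $Y$ with the forest $\pi f\iota$. Restriction preserves products, injectivity and $\approx_d$.

**Lemma 2 (test sets).** *If $\langle Z\rangle=\mathbb T^r$, there are a finite $Z_0\subseteq Z$ and a constant $D$ such that, for all forests $g,g'$ and all $d$,*
$$gz\approx_{d+D}g'z\text{ for all }z\in Z_0\ \Longrightarrow\ g\approx_d g'.$$

*Proof.* The pairs of trees with different root symbols form a compact set. Each pair is separated by some $z\in Z$ at a finite depth, and the same $z$ and depth work for all nearby pairs. A finite subcover gives $Z_0$ and $D$. Apply this to the subtrees at a shallowest difference of $g$ and $g'$. ∎

Call $f$ *dominant* if its image lies in no proper flat. Equivalently, $gf=g'f$ implies $g=g'$. Lemma 2, applied to the image, gives a constant $D_f$ with
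$$gf\approx_{d+D_f}g'f\ \Longrightarrow\ g\approx_d g'.\tag{B.2}$$

## C Tame semigroups

**Definition 4.** A semigroup of forests $\mathbb T^r\to\mathbb T^r$ is *wild* if there are a finite subset $F$ and constants $C$ and $\lambda>1$ such that, for all $k\ge1$, the products of $k$ members of $F$ meet at least $\lambda^k$ classes of $\approx_{Ck}$. Otherwise it is *tame*.

Tameness passes to subsemigroups, and to images under homomorphisms that preserve every $\approx_d$.

The *occurrence relation* $\mathrm{occ}(f)$ consists of the pairs $(p,q)$ such that $x_q$ occurs in $f_p$. The map $\mathrm{occ}$ is a homomorphism into a finite monoid of relations.

**Lemma 3.** *Let $H$ be a tame semigroup of injective dominant forests on $\mathbb T^r$. Suppose they all have the same occurrence relation $\to$, and $1\to q$ for every $q$. Then at most $r(n+1)$ members of $H$ have norm at most $n$.*

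*Proof.* The relation $\to$ is idempotent, hence transitive. Suppose $g_1,\dots,g_N$ are distinct, have norm at most $n$, and $N>r(n+1)$. Fix $u\in H$, and let $F=\{g_1u,\dots,g_Nu\}$. These forests are distinct because $u$ is dominant. Put $\nu=n+\|u\|$.

We claim that there is $C\ge\nu$ such that, for all $k\ge0$ and $\tau_1,\dots,\tau_N\in F^k$, the forests $g_iu\tau_i$ do not all agree to depth $C(k+1)$.

Suppose they agree to depth $d>\nu(k+1)$. Their first components then share a shortest address $\xi$ of $x_1$. In the $i$-th forest, $\xi$ leaves $g_i$ through a leaf $x_{j_i}$ at a prefix $\xi_i$. By minimality, this is a shallowest occurrence of $x_{j_i}$ in that component, so $|\xi_i|\le n$. Two indices $i\ne i'$ therefore have the same variable $x_j$ and the same prefix. Hence
$$(u\tau_i)_j\approx_{d-n}(u\tau_{i'})_j.$$

Since $j\to1$, every variable occurs in $u_j$. It follows that $\tau_i\approx_{d-\nu}\tau_{i'}$, and so
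$$g_iu\tau_i\approx_{d-\nu}g_{i'}u\tau_i.$$
Cancel the $k$ factors of $\tau_i$ using (B.2). With $D=\max_{f\in F}D_f$, the distinct forests $g_iu$ and $g_{i'}u$ agree to depth $d-\nu-kD$. Thus $d=O(k+1)$, proving the claim.

Now consider the words of length $k$ over $F$ whose products lie in one $\approx_{Ck}$ class. By (B.1) and the claim, no prefix continues within this set with all $N$ letters. The set therefore has at most $(N-1)^k$ words. So there are at least $(N/(N-1))^k$ classes, contradicting tameness. ∎

**Splitting a semigroup.** Let $H$ be any tame semigroup of injective dominant forests. Choose $z\in H$ such that $e=\mathrm{occ}(z)$ is an idempotent in the minimal ideal of $\mathrm{occ}(H)$. Then $e\,\mathrm{occ}(H)\,e$ is a finite group. Let $M\ge2$ be a multiple of its order, and let $H_e=\{h\in H:\mathrm{occ}(h)=e\}$.

For each $p$ with $(p,p)\in e$, let $\rho_p$ restrict members of $H_e$ to the coordinates $I_p=\{q:(p,q)\in e\}$. By transitivity, these components use only variables in $I_p$. So $\rho_p$ is a homomorphism. Its values are dominant, since an equation satisfied by $\rho_p(h)$ is satisfied by $h$. Its image thus meets the hypotheses of Lemma 3, with $p$ in the role of $1$.

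By injectivity, every coordinate has an $e$-predecessor. Following predecessors until one repeats shows that the sets $I_p$ cover all coordinates. Hence the $\rho_p$ are jointly injective, and $H_e$ has $O(n^r)$ members of norm at most $n$.

**Lemma 4 (common multiples).** *If $a,b$ belong to a tame semigroup of injective forests, then $ag=bg'$ for some possibly empty products $g,g'$ of $a$ and $b$.*

*Proof.* It suffices to find two distinct words in $a,b$ of equal length and equal value, since we can cancel their common prefix. Let $H$ be generated by $a,b$.

Suppose first that both are dominant. Split $H$ as above, and write $z$ as a word. Then $(zaz)^M$ and $(zbz)^M$ are distinct words of equal length with values in $H_e$. Their $2^k$ products of length $k$ have norm $O(k)$, so two coincide for large $k$.

In general, choose a word $u$ for which $Y=\langle u\mathbb T^r\rangle$ is minimal. For $h\in\{ua,ub\}$ we have $\langle hY\rangle=\langle hu\mathbb T^r\rangle\subseteq Y$, with equality by minimality. So $ua$ and $ub$ restrict to injective dominant forests on $Y$. By the first case, two distinct words of equal length in $ua,ub$ agree on $Y$. Append $u$ to both. ∎

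By Ore's theorem, a cancellative semigroup with common right multiples embeds in a group of fractions $\{gh^{-1}\}$. Every homomorphism from the semigroup to a group extends to this group.

**Lemma 5.** *The group of fractions $G$ of a tame semigroup $H$ of injective dominant forests has an abelian subgroup of finite index.*

*Proof.* We use the following observation twice. If a semigroup generates a group and meets only finitely many left cosets of a subgroup $A$, then $A$ has finite index. Indeed, each member of the semigroup maps those cosets, together with $A$, injectively into themselves. So the whole group permutes them.

Split $H$, and let $G_e\le G$ be generated by $H_e$. If $\mathrm{occ}(zhz)=\mathrm{occ}(zh'z)$, put $y=(zhz)^{M-1}$. Both $yzhz$ and $yzh'z$ lie in $H_e$, as does $z$. Hence $h^{-1}h'\in G_e$. By the observation, $G_e$ has finite index.

By Lemma 4, $G_e$ is the group of fractions of $H_e$. It embeds in the product of the groups of fractions $G_p$ of the semigroups $\rho_p(H_e)$. It remains to find a cyclic subgroup of finite index in each $G_p$.

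If $u\in\rho_p(H_e)$ has finite order, some power of it is the identity forest. This forces $I_p=\{p\}$ and $u=x_p$. So either $G_p$ is trivial, or some $u$ has infinite order.

In the latter case, let $g_1,\dots,g_N\in\rho_p(H_e)$ lie in distinct left cosets of the cyclic group generated by $u$. The $Nk$ elements $g_iu^j$ with $0\le j<k$ are distinct and have norm at most $k\|u\|+O(1)$. Lemma 3 gives $N\le r\|u\|$, and the observation applies. ∎

## D Proving that counts determine tame products

A *system* is a finite directed multigraph with a space $X_s=\mathbb T^{r_s}$ at each vertex $s$, and an injective forest $X_t\to X_s$ on each edge $t\to s$. Paths are written like compositions, with the first edge on the right. A system is *tame* if the monoid of loops at each vertex is tame.

**Definition 5.** A *counting automaton* for a set of paths with common endpoints is a nondeterministic finite automaton accepting exactly that set, with the following property. Any two accepting runs that use each transition equally often spell paths defining the same map.

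We allow empty transitions, and use one initial and one final state. By joining disjoint copies, sets with counting automata are closed under finite union and concatenation.

**Proposition 6.** *In a tame system, the paths from any vertex $t$ to any vertex $s$ have a counting automaton.*

A path passes through boundedly many strongly connected components. It therefore suffices to treat strongly connected systems, as we do from now on.

### D.1 The core

By Lemma 4, any two flats $\langle wX_s\rangle$, for loops $w$ at $s$, both contain a third. By Lemma 1 there is a least one, $V_s=\langle w_sX_s\rangle$. We call it the *core*. For every path $f:t\to s$,
$$\langle fV_t\rangle=V_s.\tag{D.1}$$

To see this, let $g:s\to t$ be any path. The flat $\langle w_tgX_s\rangle$ lies between $\langle w_tgfX_t\rangle$ and $V_t$, so it equals $V_t$. Hence $\langle fV_t\rangle=\langle fw_tgX_s\rangle\supseteq V_s$. By Lemma 4, we may extend $g$ on the right so that $fw_tg$ is a right multiple of $w_s$. This gives the reverse inclusion.

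**Lemma 7.** *Some finite automaton accepts the paths from $t$ to $s$, and its transition counts determine their restrictions to $V_t$.*

*Proof.* Restrict all maps to the cores, and fix a vertex $o$. By (D.1), loops at $o$ become injective and dominant. Let $G$ be their group of fractions, and write $[w]$ for the element defined by a loop $w$. Fix paths $a_v:v\to o$ and $b_v:o\to v$ for each vertex $v$. For $f:t\to s$, put
$$\theta(f)=[a_sfb_t]\,[a_tb_t]^{-1}.$$

This map respects composition. For $g:v\to t$, Lemma 4 gives loops $x,y$ with $a_tb_tx=a_tgb_vy$. Injectivity gives $b_tx=gb_vy$. Therefore
$$[a_sfb_t][a_tb_t]^{-1}[a_tgb_v]=[a_sfb_t][x][y]^{-1}=[a_sfgb_v],$$
which says $\theta(f)\theta(g)=\theta(fg)$.

Given the endpoints, $\theta(f)$ determines $f$ on $b_tV_o$, because $a_s$ is injective. Two forests agree on a flat, so it determines $f$ on $\langle b_tV_o\rangle=V_t$.

Take an abelian subgroup $A$ of finite index (Lemma 5), with left coset representatives $g_1=1,\dots,g_N$. The automaton tracks the current vertex and the coset of $\theta$ of the path read. A transition on edge $f$ from $g_iA$ to $g_jA$ has weight $g_j^{-1}\theta(f)g_i\in A$. If a run ends in $g_jA$, then $\theta$ is $g_j$ times the product of its weights. The weights commute, and a final empty transition records $j$. ∎

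### D.2 Detecting entry into the core

A family of flats $U=(U_s)$ is *invariant* if each edge $t\to s$ maps $U_t$ into $U_s$.

**Lemma 8.** *Let $U'\subsetneq U$ be invariant families with no invariant family strictly between them. Then the set $\mathcal K$ of paths $w:t\to s$, over all $t,s$, with $wU_t\subseteq U'_s$ is regular.*

*Proof.* For $w:t\to s$ and a flat $U'_t\subseteq Y\subseteq U_t$, put
$$w*Y=\langle U'_s\cup wY\rangle.$$
This is an action of paths. Call $Y$ *trivial* if $Y=U'_t$.

If $Y$ is nontrivial, its orbit generates an invariant family strictly above $U'$. That family must be $U$. Consequently:

(†) A path belongs to $\mathcal K$ exactly when it makes trivial every flat in the orbit of $Y$ at its starting vertex.

It now suffices to find one nontrivial flat with a finite orbit, since a finite automaton can track the action of a path on that orbit.

Choose a path $u:t\to o$ outside $\mathcal K$ such that $W=u*U_t$ is minimal among such paths ending at $o$. Suppose $w:o\to s$ and $w*W$ is nontrivial. By (†), there is $a:s\to t$ such that $uaw*W$ is nontrivial. This flat equals $uawu*U_t$ and lies in $W$. By minimality, it equals $W$.

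The path $a$ can be chosen from a finite set depending only on $s$. Indeed, $ua*Y$ is trivial exactly when $Y\subseteq(ua)^{-1}U'_o$. By Lemma 1, the intersection of these preimages equals the intersection of finitely many of them.

Suppose $w$ and $w'$ use the same $a$. Lemma 4 gives $uawg=uaw'g'$, where $g,g'$ are products of $uaw$ and $uaw'$. In particular, $g*W=g'*W=W$. Canceling the injective map $ua$ gives $wg=w'g'$, so $w*W=w'*W$. The orbit of $W$ is therefore finite. ∎

### D.3 Proof of Proposition 6

We induct on the greatest length of a strict chain of flats from $V_s$ to $X_s$, maximized over vertices $s$. If $V_t=X_t$ at the starting vertex, Lemma 7 suffices. This covers the base case, so assume $V_t\ne X_t$.

Take a maximal chain of invariant families
$$V=U^0\subsetneq U^1\subsetneq\dots\subsetneq U^k=X.$$
Let $\mathcal K_i$ be the paths mapping $U^i$ into $U^{i-1}$, and let $J=\mathcal K_1\cdots\mathcal K_k$. By Lemma 8, $J$ is regular. It has three further properties:

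- It is closed under extending a path at either end.
- Its paths map the whole space into the core.
- If a loop $w$ maps the whole space into the core, then $w$ lies in every $\mathcal K_i$, so $w^k\in J$.

Take a DFA that reads paths from $t$, tracking the current vertex and membership in $J$. Its reachable states outside $J$ form a new system, whose edges keep their forests. This system is tame, since its loops project to old loops.

Consider a new vertex over $s$. Its core, within its strongly connected component, is $\langle wX_s\rangle\supseteq V_s$ for some new loop $w$. Equality would give $w^k\in J$, which is impossible for a new loop. All cores have thus strictly grown. By induction, every component of the new system has counting automata, and hence so does the whole new system.

A path from $t$ to $s$ outside $J$ is a path in the new system. A path in $J$ has the form $\alpha f\eta$, where $f$ is an edge, $\eta\notin J$ and $f\eta\in J$. Counts determine $\eta$ by induction, and they determine $\alpha$ on the core by Lemma 7. Since $f\eta$ maps into the core, they determine the product. Take the finite union over $f$ and over the end states in the new system. ∎

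## E Lower bounds and counters for a DPDA

The *tree of a configuration* has label $1$ at $v$ exactly when $v$ is accepted from it. We use three known facts.

**Fact A** (Büchi, 1964). The set $R$ of reachable reading configurations is regular.

A configuration of height $n$ in $R$ is also reached by a string of length $O(n+1)$. To see this, split a run into $O(n+1)$ stages, each replacing the top symbol by a word of bounded length without touching the rest. Replace each stage by a shortest one with the same effect.

**Fact B** (Jančar, 2021, Theorem 7). If two configurations of height at most $n$ have different trees, those trees differ at depth $O((n+1)^2)$.

The cited bound is quadratic in the number of distinct subterms of two first-order terms. Configurations translate into terms with $O(n+1)$ subterms, with acceptance marked by an extra action.

**Fact C** (Jančar and Šíma, 2021, Theorem 1). If $L$ is not regular, there are words $v,x,w,y,z$ and $L'\in\{L,\Sigma^*\setminus L\}$ such that, for $i\ge0$ and $j>0$,
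$$\big(vx^iwy^{j-1}z\notin L'\ \text{ and }\ vx^iwy^jz\in L'\big)\iff i=j.$$

### E.1 The system of a DPDA

A stack symbol $X$ defines a forest with components and variables indexed by $Q$. Component $q$ records acceptance from $qX$, with a leaf $x_p$ wherever the stack empties in state $p$. Similarly, $\bot$ defines an element of $\mathbb T^Q$. A state $q$ defines the tree $x_q$. The tree of a configuration is the product of its letters.

Take a finite automaton reading $R$ from the bottom, with one source and one sink. Label its edges with these forests. We modify it in two steps.

First, pair each vertex with a set $I$ of coordinates, using the single coordinate at the sink. For an edge $f:t\to s$, create edges $(t,I')\to(s,I)$. Each carries the components of $f$ in $I$, and $I'$ is the set of variables occurring in them. These edges are injective. Every source-to-sink path lifts, working backward from the sink, with the same value. Delete all vertices on no such path.

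Second, let $Z_s$ be the set of values of paths from the source to $s$. At every vertex except the sink, use Lemma 1 to replace the space by $\langle Z_s\rangle$. Edges remain injective, and now $\langle Z_s\rangle=X_s$.

Call $P$ *tame* if the resulting system is tame.

### E.2 Lower bounds

**Lemma 9.** *Correctness to depth $m$ requires $\Omega(\log m)$ bits if $L$ is not regular, and $\Omega(m)$ bits if $P$ is not tame. The latter bound then holds for every DPDA for $L$.*

*Proof.* In any DPDA for $L$, strings of length at most $\delta m$ have depth at most $m$, for a constant $\delta>0$. We use only such strings. Consider the DFA of a correct $s$-bit generator.

By Fact C, $\Omega(m)$ of the prefixes $vx^iw$ must reach distinct states. This gives the first bound.

For the second, let $F$ witness wildness at a vertex. Fix a path $\alpha$ from this vertex to the sink. Fix paths $\eta_1,\dots,\eta_N$ from the source whose values form a test set (Lemma 2). For $w\in F^k$, the configuration spelled by $\alpha w\eta_i$ is reached by a string $u_{w,i}$ of length $O(k)$.

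Suppose $w\not\approx_{Ck}w'$. By Lemma 2 and (B.1), for some $i$ the trees $\alpha w\eta_i$ and $\alpha w'\eta_i$ differ at depth $O(k)$. Take $k$ to be a small enough constant fraction of $m$. Then $u_{w,i}$ and $u_{w',i}$ reach different DFA states.

The $N$-tuple of states reached by the $u_{w,i}$ thus determines the class of $w$. Hence $(2^s+1)^N\ge\lambda^k$, so $s=\Omega(m)$. ∎

### E.3 Keeping counts small

**Lemma 10.** *Fix a finite set of stack words. There are constants $K\ge1$ and $C$ with the following property for each word $c$ in the set. Suppose a configuration $\alpha c^n\eta$, with $\alpha\in Q\Gamma^*$, has the same tree as some configuration of height at most $m$. If $n\ge C(m+|\alpha|)^2$, then $\alpha c^{n-K}\eta$ has that tree too.*

*Proof.* To a forest $f$, associate the partial map sending $q$ to $p$ when $f_q=x_p$. Like $\mathrm{occ}$, this is a homomorphism into a finite monoid. Choose $K$ so that both images of $g=c^K$ are idempotent, for every $c$ in the set.

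Then $g^{j+1}\approx_j g^{j+2}$ for all $j\ge0$, by induction on $j$. A component of $g$ that is a variable stays the same in all positive powers. Any other component places its variables at depth at least one, and so gains one level of agreement.

Write $n=n_0+K(j+3)$ with $0\le n_0<K$, and put
$$y=g^{j+2}c^{n_0}\eta,\qquad y'=g^{j+1}c^{n_0}\eta.$$
The given tree is $\alpha gy=\alpha g^2y'$, and $y\approx_jy'$.

The same variables occur in $\alpha g$ and $\alpha g^2$. For each such variable $x_q$, both $y_q$ and $y'_q$ are subtrees of the given tree at depth $O(|\alpha|)$. They are therefore trees of configurations of height $O(m+|\alpha|)$. For large enough $C$, Fact B gives $y_q=y'_q$. Hence $\alpha gy'=\alpha gy$, as required. ∎

A function is *Presburger* if its graph is first-order definable over the natural numbers with addition.

**Lemma 11 (counter machine).** *If $P$ is tame, there is a machine with a fixed number of integer registers, and fixed Presburger update and output functions, with the following property. For each $m$, it can be initialized so that its registers stay below $(m+1)^{O(1)}$ and it outputs $\mathrm{Next}(u)$ after every $u$ of depth at most $m$.*

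*Proof.* By Proposition 6, some finite automaton $\mathcal A$ accepts $R$, and its transition counts determine the tree of the configuration.

**Patterns.** In an accepting run, mark the first visit to each state. Repeatedly remove simple cycles from the unmarked stretches. The remainder has bounded length and visits the same states. Reinsert the cycles at the marks, keeping equal cycles together. The counts are unchanged. Thus every run has the counts of an instance of one of finitely many *patterns*
$$\Pi(\mathbf n)=\alpha_0c_1^{n_1}\alpha_1\cdots c_d^{n_d}\alpha_d,$$
written with the top on the left. Every instance is an accepting run. The cycles spell stack words, since each configuration has just one state and one $\bot$.

The machine stores a pattern index and its exponents. Our invariant is that the stored configuration has the same tree as the true one. Its top pair then gives $\mathrm{Next}(u)$.

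**Reading a token.** Relate $(\Pi,\mathbf n)$ to $(\Pi',\mathbf n')$ if some accepting run on the successor of $\Pi(\mathbf n)$ under this token has the same counts as $\Pi'(\mathbf n')$. Every pair is related to at least one pair, and moving to any related pair preserves the invariant.

This relation is Presburger. A finite transducer computes the successor from the top down. So a finite automaton can traverse $\Pi(\mathbf n)$, guess a run on its successor, and emit markers for the cycles traversed and the transitions guessed. By Parikh's theorem, the marker counts form a semilinear set. The counts of $\Pi'(\mathbf n')$ are affine in $\mathbf n'$. Choosing the lexicographically least related pair gives a Presburger function.

**Truncating.** Put $M_0=m$ and $M_i=C'M_{i-1}^2$ for a large constant $C'$. Store these numbers in registers that never change. After each update, replace every exponent $n_i\ge M_i+K$ by the number in $[M_i,M_i+K)$ congruent to it modulo $K$. This is also Presburger.

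To check the invariant, perform the replacements from the top down. When we reach $c_i$, the part above it has length $O(M_{i-1})$. The true configuration has height at most $m$. So Lemma 10 justifies each subtraction of $K$.

Finally, patterns have boundedly many exponents, so every $M_i$ is polynomial in $m$. ∎

## F Building the networks

### F.1 One layer per token

Circuits below have NOT gates and AND, OR and majority gates of unbounded fan-in. Size counts gates and inputs. Majority gates are needed only for Theorem 4.

**Lemma 12.** *For every $D$ there is a $B$ with the following property. Consider a deterministic machine whose outputs are subsets of $\Sigma\cup\{\omega\}$, and whose states have binary codes, possibly several each. Suppose that for every $w$ with $|w|\le3B$, a circuit of depth $D$ and size $S$ maps any code of a state $x$ to a code and the output of the state $xw$.*

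*Then a Simple RNN with $O(S)$ binary units allows exactly the machine's output after every prefix. If that output is empty, it allows $\Sigma$. Its parameters come from a finite set independent of $S$.*

*Proof.* The network has a controller of constant size and a ring of $B$ layers.

**Controller.** We can simulate any fixed finite automaton that reads the token and a constant number of other units (Minsky, 1967). Use one unit for each combination of previous state, token and observed bits. At most one is on, and none is on at time $0$. The indicator of each current state is affine in these units. Each unit is thus a conjunction of constantly many affine Boolean quantities, which one saturated sigmoid computes.

Our controller remembers the last $2B$ tokens and the time modulo $B$. It never returns to its initial state.

**Ring.** Build a circuit whose inputs are the controller's units and a code of a state $x$. Let $w$ be the last $B$ tokens. The circuit returns a code of $xw$, and a table of the outputs of $xwv$ for all $|v|\le2B$. If the controller is in its initial state, the circuit instead returns the machine's initial code and its table.

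To do this, run the given circuits in parallel and select among their results with an OR of ANDs. The size is $O(S)$. Rewrite each AND as a NOR of negations. The depth is then at most $2D+c$ for an absolute constant $c$, whatever $B$ is. Set $B=2D+c$.

Pad the circuit with copying gates to exactly $B$ layers, and feed its output code back to its input. An OR unit has weights $4\beta$ and bias $-2\beta$, and a NOR unit has their negatives. A majority unit is an OR unit with additional weights $-4\beta$ from the appropriate number of constant units in the preceding layer.

**Timing.** By induction, at time $jB$ with $j\ge1$, the last layer holds the code and table of the state after $(j-1)B$ tokens. The controller copies this constant-size table at the next step. From it and the remembered tokens, it knows the output at times $jB+1,\dots,(j+1)B$. Until time $B$, it uses a built-in table.

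**Readout.** Give the desired tokens a large constant logit, and the others logit $0$. These logits are affine in the controller's units. Take $\epsilon=1/(2|\Sigma|+2)$. ∎

In applying the lemma, we may choose the encoding after $B$, provided the depth does not depend on $B$. Any function of $O_B(1)$ bits has a circuit of size $O_B(1)$ and depth three. We call such functions *local*.

### F.2 Counters in $O(\log m)$ units

**Lemma 13.** *The machine of Lemma 11 satisfies the hypothesis of Lemma 12 with $S=O(\log(m+1))$.*

*Proof.* Add a register holding $1$, and fix $B$. The updates and outputs for words of length at most $3B$ are Presburger, hence piecewise affine. So there are finitely many integer linear forms $\mu$ and one integer $\Delta\ge1$ such that:

- the pieces are Boolean combinations of tests $\mu\ge0$ and $\mu\equiv0\pmod\Delta$;
- on each piece, the output is constant and each new register equals some $\mu/\Delta$.

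Let $Z$ bound the sum of the absolute coefficients of each form. Choose an even multiple $b$ of $\Delta$ with $b\ge2Z+4$. Encode each register in base $b$, with $\ell=O(\log(m+1))$ digits from $[-b,b]$, where $b^{\ell-1}$ bounds all register values.

**Linear forms.** Evaluate a form digit by digit. Write the result at position $i$ as $bc_i+r_i$, with $|c_i|\le Z$ and $|r_i|\le b/2$. The $\ell+1$ digits $y_i=r_i+c_{i-1}$ represent its value, and $|y_i|<b$. This computation is local.

**Tests.** The residue modulo $\Delta$ depends only on $y_0$. The sign is that of the leading nonzero digit. We find this digit with one wide AND gate per position.

**Exact division.** Write $y_i=\Delta q_i+e_i$ with $0\le e_i<\Delta$. If the value is divisible by $\Delta$, then $e_0=0$. The quotient has digits $q_i+e_{i+1}b/\Delta\in[-b,b]$, which are local.

**Restoring the length.** Merge the top two digits into one at position $\ell-1$. The lower digits contribute less than $2b^{\ell-1}$ in absolute value. For a valid register value, the merged digit therefore has absolute value below $3$.

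Finally, select the piece using the test results, which is local. The total size is $O_B(\ell)$, and the depth is an absolute constant. ∎

### F.3 Stacks in $O(m)$ units

**Lemma 14.** *For every DPDA, a Simple RNN with $O(m)$ binary units generates $L_m$. After every prefix $u$ of depth at most $m$, it allows exactly $\mathrm{Next}(u)$ if that set is nonempty.*

*Proof.* We apply Lemma 12 to $P$, modified to enter an absorbing state with empty output when its height exceeds $m$. Fix $B$. Store the stack in cells $0,\dots,m$, with $\bot$ in cell $0$ and blanks above the top.

A *task* is a pair $(q,v)$ with $|v|\le3B$. Run it on the symbol in one cell, including any final erasures. Either it removes the cell and *passes* a task $(q',v')$ to the cell below, or it *settles*, replacing the cell by a nonempty word of length $O_B(1)$. At cell $0$, every task settles.

Let there be $N$ tasks. We color the tasks at each cell with $2N$ colors, from the bottom up. A passing task takes the color of the task it passes. The settling tasks take distinct colors unused in the cell below, by a fixed rule. Store this coloring in the cell. It depends only on the cell's symbol and the coloring below.

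Suppose a task at the top has color $\kappa$ and eventually settles at cell $j$. Then $\kappa$ is used at every cell from $j$ to the top. So $j$ is the highest cell with a settling task of color $\kappa$, and that task is unique.

The circuit for a word $w$ now has three stages:

1. Find the top cell, and read the color $\kappa$ of the task given by the current state and $w$.
2. Mark the cells with a settling task of color $\kappa$, and select the highest one, $j$. Flag the cells above $j$.
3. Keep the cells below $j$. Write the replacement word and its colors from $j$ upward, and blank the rest. Read off the new state and output.

The replacement depends only on $\kappa$ and cells $j-1$ and $j$. Each stage therefore uses local functions and $O_B(1)$ wide gates per cell, in depth independent of $B$.

Overflow is also local. A run on $w$ can gain only $O_B(1)$ height after any moment. Whether it exceeds $m$ thus depends only on the state and the last $O_B(1)$ of the cells $0,\dots,m$. ∎

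### F.4 Completing the proofs of Theorems 1 and 2

If $L$ is regular, a finite automaton computes $\mathrm{Next}$, and the controller of Lemma 12 suffices.

If $L$ is not regular and $P$ is tame, Lemmas 11–13 give $O(\log m)$ units, and Lemma 9 requires $\Omega(\log m)$ bits.

If $P$ is not tame, Lemma 14 gives $O(m)$ units, and Lemma 9 requires $\Omega(m)$ bits. That lower bound holds for every DPDA for $L$, so the regime depends only on $L$.

A network with $d$ binary units is a $d$-bit generator, so the bounds match in each case. This proves Theorem 2. Theorem 1 follows, after enlarging $C$ to cover small $m$. ∎

## G Nondeterministic automata

### G.1 Proof of Theorem 3

Choose a one-tape machine deciding $A$ and an integer $c$ such that, on inputs of length $n\ge1$, it uses fewer than $2^\ell-2$ cells and steps, where $\ell=cn$.

Write its computation on $x$ as rows of $2^\ell$ cells. Each row begins and ends with a wall symbol, and the last row is the first one in which the machine has halted. Encode a cell with symbol $a$ as the block
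$$u\ a\ u^R\ ;$$
where $u$ is its $\ell$-bit column number and $R$ denotes reversal. Cell symbols are distinct from address digits. Let $\mathrm{hist}(x)$ be the concatenation of these blocks, and put
$$L=\{x^R\#y:\ |x|\ge1,\ y\ne\mathrm{hist}(x)\}.$$

**The automaton.** While reading $x^R$, it pushes each letter together with $c-1$ fillers, reaching height $\ell$. It then guesses one of the following errors and accepts if it verifies that error.

1. The format is wrong. A finite automaton checks the block syntax, and that the first address is all zeros and the last all ones. Taking rows to begin at all-zero addresses, it checks the walls, the shape of the initial row, and that exactly the last row is halting.
2. Some address field does not have length $\ell$. This is checked by popping the initial stack.
3. The two fields of a block are not reverses, or consecutive column numbers are not successors modulo $2^\ell$. The automaton pushes one field and pops it against the next.
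4. The input in the first row is not $x$. This is checked by popping the initial stack.
5. A cell does not follow from the three cells above it. The automaton pushes an address and remembers three symbols. It then guesses a block in the next row, and pops against its reversed field.

For errors 3 and 5, it first clears the stack.

Some error is present exactly when $y\ne\mathrm{hist}(x)$. The first applicable error in the list can be verified within height $\ell$, and every accepting run reaches height $\ell$. Hence
$$L_m=\{x^R\#y\in L:\ c|x|\le m\}.$$

**A small generator.** Store $x$, the position in $\mathrm{hist}(x)$, and whether a mismatch has occurred. Use a rejecting state for headers that are too long or malformed. Allow all of $\Sigma$, and allow $\omega$ exactly on $L_m$. This takes $O(m)$ bits.

**From a network to a space bound.** In a finite-precision network with $d$ units, every pre-activation and logit has $O(\log(d+1))$ bits. The nonlinearities and the tests against $\epsilon$ involve constantly many such numbers, so they are tables of size polynomial in $d$. The network is therefore a generator whose update and allowed tokens are computed by a Boolean circuit of polynomial size.

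Given $x$, call $y$ a *filling* if it consists of at most $2^\ell$ complete rows, with correct addresses and arbitrary cell symbols. For every filling, $x^R\#y$ has depth $\ell$. A network correct to depth $\ell$ therefore fails to generate $x^R\#y$ for exactly one filling, namely $\mathrm{hist}(x)$.

To decide $A$, enumerate all circuit generators, with their initial states, in order of description size $S$. For each one, consider the first filling that it fails to generate, if any, ordered by length and then lexicographically.

Any specified symbol of this filling is computable in space $(S+n)^{O(1)}$. We extend the filling one cell at a time, keeping only the generator's state, a failure flag and the position. Whether a failing completion exists is a reachability question on $2^{O(S+n)}$ vertices, which Savitch's algorithm solves within this space.

By recomputing symbols as needed, check the initial row, every local transition and the halting condition. If all checks pass, the filling is the true computation, and we read off the answer. Otherwise, try the next circuit.

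Every answer returned is correct. The search stops no later than the circuit of the network for depth $cn$. It uses space $(d(cn)+n)^{O(1)}$. ∎

### G.2 Proof of Theorem 4

The language $L_m$ has a DFA with at most $N=2^s+1$ states. Two inequivalent DFAs of this size differ on a string of length at most $2N$.

For a string of length polynomial in $N$, the least height of an accepting run is computable in polynomial time. Use dynamic programming over items consisting of a substring, two states and a stack symbol. When finite, this height is polynomial in $N$, since an optimal derivation need not repeat an item along a branch. For such strings we can thus replace $m$ by $m'=\min(m,N^{O(1)})$.

Angluin's (1987) algorithm constructs the minimal DFA from membership queries and counterexamples. Its running time is polynomial in $N$ and the counterexample length, and its hypotheses have at most $N$ states. We answer membership queries as above, and find counterexamples of length at most $2N$ with an $\mathsf{NP}$ oracle. So the DFA is computable from $(N,m')$ in time $N^{O(1)}$ with that oracle. Impose this time bound on all inputs.

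Consider the function taking $N$, $m'$, a DFA state and a word to the resulting state and its acceptance bit. Its output bits form a language in $\mathsf E^{\mathsf{NP}}$. By hypothesis, they have polynomial-size circuits of one fixed depth $D$. For words of length at most $3B$, the inputs have $O(s+B)$ bits. Apply Lemma 12 with $S=(s+2)^{O(1)}$, allowing all of $\Sigma$, and allowing $\omega$ exactly in accepting states. ∎
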